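# Peeling Fourier Sparse Set Functions: A Threshold at $k=4^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function with $k$ nonzero Fourier coefficients can be learned by hashing its spectrum into a few tables and repeatedly removing a frequency that is alone in its bucket. Three tables suffice when the support is random. We ask how many are needed when the support is arbitrary but has degree at most $d$. The answer has a sharp threshold at $k=4^d$. For $d=(1/2-\varepsilon)\log_2k$, the number of linear hash tables of size $O(k)$ that is necessary and sufficient is $\Theta(\log(1/\varepsilon))$. For $d\ge\frac12\log_2k$ it is $\Theta(\log\log k)$. At every degree, our upper and lower bounds agree up to a factor of two and an additive constant. When $d$ is at most a small multiple of $\log k$, three tables succeed on every support up to the same critical load as on random supports, which corresponds to $1.222k$ buckets in total. This covers cut functions of graphs and of hypergraphs of bounded rank.

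## 1 Introduction

How many times must a sparse spectrum be hashed before it can be read off? Does low degree make this easier or harder?

Sparse Walsh-Hadamard algorithms sample a function on cosets of a subspace. This sorts the frequencies into buckets according to a *linear* map over $\mathbb F_2$. The *peeling decoder* keeps several such tables. It finds a bucket holding one frequency, subtracts that frequency from every table, and repeats. The total number of buckets governs the number of samples, and the number of tables governs the work per recovered frequency.

Linear maps preserve additive relations, and low degree supports can have many of them. In a cut function, every cycle of the graph is one. We show that these relations are harmless when $k$ is polynomially larger than $4^d$, and that they can defeat any bounded number of tables when $k\le4^d$.

**Related work** SparseFHT [16] and SPRIGHT [13] peel with a constant number of tables, assuming a uniformly random support. Amrollahi, Zandieh, Kapralov and Krause [1] observed that this assumption excludes cut functions and decision trees. Their algorithm handles all supports of degree $d$ with $O(kd\log n)$ samples. It uses $\lceil\log_8k\rceil$ random tables in turn, and for success probability $9/10$ the first has at least $640k$ buckets. The degree is used only to identify a frequency that has already been isolated. Other algorithms for arbitrary spectra appear in [5, 6].

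For fully random hash functions, the critical load of peeling is known [14, 4] and underlies invertible Bloom lookup tables [10]. The construction in [9] reduces the independence required by changing the data structure. The closest result to ours is Theorem 7 of Dahlgaard, Knudsen, Rotenberg and Thorup [8] on simple tabulation. Tabulating keys of $d$ characters is a special case of linearly hashing vectors of weight $d$. For constant $d$, they show that $r$ tables of $B$ buckets peel $B/(1+\Omega(1))$ keys with failure probability $O(B^{1-\lfloor r/2\rfloor})$. This requires four tables and more than $4k$ buckets. As noted in [2], the analysis in [8] needs $(\log B)^d\le B/2$, so it does not reach logarithmic degree.

**Our results** We determine the number of tables for every $k$ and $d$, up to a factor of two and an additive constant (Theorems 2 and 3). The upper bound uses uniformly random linear maps. The lower bound holds for every distribution of linear maps. For $d\le(1/2-\varepsilon)\log_2k$, all but three of the tables can have negligible size, so the bucket count matches that of three fully random tables. For $d\le\gamma\log_2k$, with $\gamma$ a small constant depending on the load, the three tables suffice alone (Theorem 4). This improves the number of tables, the load and the degree range in [8], and the load is optimal.

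These results concern the peeling decoder. They do not change the order $O(kd\log n)$ of the sample complexity in [1], which other methods can beat for graphs [7].

We borrow several ideas. Exposing the bits of a hash value in two stages comes from [8, 2]. Witness trees and repeated squaring are standard in load balancing and peeling (see [11]). Product sets are familiar obstructions for tabulation [15]. Our energy bound follows Bonami's inductive method [3], and related bounds for Hamming spheres appear in [12].

## 2 Problem Statement

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. A set function $x:\mathbb F_2^n\to\mathbb R$ has Walsh-Hadamard transform $\widehat x$ and Fourier support $S$. We write $|f|$ for Hamming weight and put $\chi_f(t)=(-1)^{\langle f,t\rangle}$. Logarithms are to base two. Let $\mathcal S(n,k,d)$ be the family of sets of at most $k$ vectors in $\mathbb F_2^n$, each of weight at most $d$.

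A *table* with $B=2^b$ buckets is a linear map $h:\mathbb F_2^n\to\mathbb F_2^b$. *Random tables* are independent, uniformly random linear maps.

**Definition 1** (Core). Given tables $h_1,\dots,h_r$, a subset of $S$ is a *stopping set* if, in every table, each of its elements shares a bucket with another of its elements. The union of all stopping sets is a stopping set, called the *core*. The tables *peel* $S$ if the core is empty.

Repeatedly deleting a frequency that is alone in some bucket leaves exactly the core. We study the following problem.

> **Input:** integers $n$, $k\ge2$ and $d$
>
> **Output:** a distribution on tables $h_1,\dots,h_r$, with $r$ as small as possible and $O(k)$ buckets in total, that peels each fixed $S\in\mathcal S(n,k,d)$ with probability at least $9/10$

The answer is expressed through
$$L=\log k,\qquad \Delta=\max\{0,\,L-2d\},\qquad \rho=\log\frac{L}{\sqrt L+\Delta}.$$
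For $d=(1/2-\varepsilon)L$ with $\varepsilon$ fixed, $\rho=\log(1/\varepsilon)-1-o(1)$. For $d\ge L/2$, $\rho=\frac12\log\log k$.

For $r\ge3$ define
$$\lambda_r=\inf_{y>0}\frac{y}{(1-e^{-y})^{r-1}}.$$
For $r$ fully random hash functions with $B$ buckets each, the probability of peeling $\lambda B$ keys tends to one if $\lambda<\lambda_r$ and to zero if $\lambda>\lambda_r$ [14, 4]. Here $\lambda_3\approx2.455$ and $3/\lambda_3\approx1.222$.

## 3 Algorithm and Analysis

We first state the results. No constant depends on $n$.

**Theorem 2.** *For all $n,k,d$, there is a choice of at most $2\rho+O(1)$ table sizes, with sum $O(k)$, such that random tables of these sizes peel each $S\in\mathcal S(n,k,d)$ with probability at least $9/10$.*

*Moreover, fix $1\le\lambda<\lambda_3$ and let $B$ be the least power of two with $k\le\lambda B$. If $\Delta/\sqrt L\to\infty$, then three random tables of $B$ buckets, together with at most $2\rho+O_\lambda(1)$ random tables of total size $o(B)$, succeed with probability $1-o(1)$.*

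**Theorem 3.** *Let $k$ be sufficiently large, $n\ge2L$ and $1\le r\le\rho-2$. For every distribution on $r$-tuples of tables with at most $k^{1+2^{-r}/24}$ buckets each, some $S\in\mathcal S(n,k,d)$ is peeled with probability at most $2e^{-\sqrt k}$.*

**Theorem 4.** *For every $r\ge3$ and $\lambda<\lambda_r$ there is $\gamma>0$ such that the following holds for all sufficiently large $B$. If $k\le\lambda B$ and $d\le\gamma\log B$, then $r$ random tables of $B$ buckets peel each $S\in\mathcal S(n,k,d)$ with probability at least $1-B^{-1/6}$.*

**Remark:** The table size allowed in Theorem 3 is at least $k2^{\sqrt L/6}$. Hence, for large $k$ and $n\ge2L$, the optimal number of tables lies between $\rho-2$ and $2\rho+O(1)$. We leave the factor of two open. In Theorem 4, the load $\lambda_r$ is optimal already for $d=1$, because unit vectors hash independently. The degree range is optimal up to the value of $\gamma$, by Theorem 3.

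Theorems 2 and 4 are proved in this section, and Theorem 3 in Section 4.

### 3.1 From buckets to samples

For a table $h_i$ with $B_i$ buckets and a shift $a\in\mathbb F_2^n$, one fast Hadamard transform of $B_i$ samples yields all the values
$$\widehat u_i^{\,a}(j)=\sum_{f:\,h_i(f)=j}\widehat x_f\,\chi_f(a)$$
[1, Claim 8]. Let $A$ consist of $0$ and the rows of a parity check matrix of a shortened binary BCH code of length $n$ and designed distance $2d+1$. Then $|A|\le d\lceil\log(n+1)\rceil+1$, and a vector of weight at most $d$ can be computed efficiently from its syndrome.

---
**Algorithm 1** PEEL

**input:** oracle access to $x$, tables $h_1,\dots,h_r$, degree $d$.
**output:** a list of frequencies and coefficients.

1. Compute $\widehat u_i^{\,a}$ for all $i\in[r]$ and $a\in A$.
2. While some bucket $(i,j)$ has $|\widehat u_i^{\,a}(j)|=|\widehat u_i^{\,0}(j)|\ne0$ for all $a\in A$:
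   - Decode $f$ from the signs of $\widehat u_i^{\,a}(j)/\widehat u_i^{\,0}(j)$.
   - Output $(f,\widehat u_i^{\,0}(j))$ and subtract this term from every table.
---

**Claim 5.** *Suppose that $S\in\mathcal S(n,k,d)$ and that no nonempty proper subset of $S$ has coefficients summing to zero. If the tables peel $S$, then PEEL recovers $\widehat x$ from $|A|\sum_iB_i$ nonadaptive samples.*

*Proof.* A bucket with one frequency passes the test and reveals its syndrome. If a bucket has several frequencies, some $a\in A$ splits them into two nonempty groups according to $\chi_f(a)$. Passing the test would force the coefficients of one group to sum to zero. $\square$

The hypothesis holds for generic coefficients, as assumed in [16]. It also holds for cut functions with positive weights, since their nonconstant coefficients are negative and all their coefficients sum to zero.

For arbitrary coefficients, one can reject candidates of weight above $d$ and check the others on $O(2^d\log k)$ further random shifts. A wrong candidate leaves a nonzero function of $a$ of degree at most $d$, which is nonzero on at least a $2^{-d}$ fraction of shifts. A union bound over the polynomially many tests of the error-free run then applies.

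### 3.2 Additive energy of low degree supports

Let $F=\sum_{f\in S}\chi_f$, with norms taken under the uniform measure. For every $w$,
$$\#\{(f_1,\dots,f_t)\in S^t:f_1+\dots+f_t=w\}=\mathbb E[F^t\chi_w]\le\|F\|_t^t. \tag{1}$$
The *energy* $E(S)=\|F\|_4^4$ counts quadruples with sum zero, and is at most $k^3$. The threshold $k=4^d$ enters through the next lemma.

**Lemma 6.** *Every $S\in\mathcal S(n,k,d)$ satisfies $E(S)\le k^3\,2^{-\Delta^2/(77L)}$.*

*Proof.* For $0\le s\le1/12$, put $1/p=3/4-s$ and $\omega=2^{2s+153s^2}$. We claim that for $y_0,y_1\ge0$,
$$(y_0^4+6y_0^2y_1^2+y_1^4)^{1/4}\le\big(y_0^p+(\omega y_1)^p\big)^{1/p}. \tag{2}$$
This is clear if $y_0=0$. If $y=y_1/y_0\le1/8$, it follows from $p\le3/2$, because
$$(1+y^p)^{4/p}\ge1+\tfrac83y^{3/2}\ge1+7y^2.$$

Otherwise, scale so that $y_0^{4/3}=1-u$ and $y_1^{4/3}=u$. Then $u\ge1/17$. With $\tau=1-2u$, the fourth power of the left side of (2) is
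$$1-3u(1-u)\big(1-\sqrt{1-\tau^2}\big)\le1-\tfrac32u(1-u)\tau^2.$$
By Jensen's inequality with weights $1-u$ and $u$, the logarithm of the right side of (2) is at least
$$-sH_2(u)+u\log\omega\ge-s\tau+9s^2,$$
where $H_2\le1$ is the binary entropy. If $u\ge1/2$, this is nonnegative and (2) follows. If $1/17\le u\le1/2$, the logarithm of the left side is at most $-\tau^2/36$, and (2) follows from $(\tau/6-3s)^2\ge0$.

Next, induction on $n$ gives
$$\Big\|\sum_fc_f\chi_f\Big\|_4\le\Big(\sum_f\big(\omega^{|f|}|c_f|\big)^p\Big)^{1/p}.$$
Indeed, write the function as $F_0+(-1)^{t_n}F_1$, where $F_0,F_1$ do not depend on $t_n$. By Cauchy-Schwarz, its $4$-norm is at most the left side of (2) with $y_i=\|F_i\|_4$.

We may assume $\Delta>0$, so $d\le L/2$. Taking $c=1_S$ gives
$$\tfrac14\log E(S)\le(\tfrac34-s)L+d(2s+153s^2)\le\tfrac34L-s\Delta+77Ls^2.$$
Choose $s=\Delta/(154L)$. $\square$

### 3.3 Witness trees

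For the rest of Section 3, fix $r\ge3$ and $1\le\lambda<\lambda_r$. The restriction $\lambda\ge1$ loses nothing. Let $h_1,\dots,h_r$ be random tables with $B$ buckets, where $B$ is large, and let $|S|\le\lambda B$. Constants may depend on $r$ and $\lambda$.

Choose $\lambda'\in(\lambda,\lambda_r)$, put $\eta=1/(16\lambda^4)$, and choose $\ell$ with $(\lambda'/\lambda_r)^\ell\le\eta$. For a power of two $Q$, put $D=\lfloor\lambda'(Q-1)\rfloor$ and $m=\lfloor(\lambda'-\lambda)Q/2\rfloor$. Fix $Q$ so large that $1\le m\le D$ and
$$\ell\,(r\lambda Q)^\ell\Big(\frac{\lambda Q}{D+2-m}\Big)^m\le\eta. \tag{3}$$
This is possible because the fraction tends to $2\lambda/(\lambda+\lambda')<1$. The *coarse table* $\bar h_i$ is $h_i$ without its last $\log Q$ output bits.

**Definition 7** (Witness tree). For each $g$ in the core and each $i$, fix a partner $\pi_i(g)\ne g$ in the core with $h_i(\pi_i(g))=h_i(g)$. For $f$ in the core and $H\ge1$, the tree $W_H(f,i_0)$ has a root with label $f$ and incoming colour $i_0$. A node with label $g$ has the following children for each colour $i$ other than its incoming colour, joined to it by edges of colour $i$.

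1. At depth less than $H$, it has one child, labelled $\pi_i(g)$.
2. At depths $H,\dots,H+\ell-1$, it has one child for each other element of $S$ in its bucket of $\bar h_i$. If there are more than $D+1$, only the lexicographically first $D+1$ are kept.

The nodes of depth at most $H$ form the *top*. The $M=(r-1)^H$ nodes of depth $H$ are the *tips*, and the subtree rooted at a tip is its *crown*.

The top has fewer than $2M$ edges, and the whole tree has at most $C_1M$ nodes for a constant $C_1$. A crown is determined by the coarse tables and by the label and incoming colour of its tip.

Call a labelled tree *independent* if its labels are distinct and affinely independent. The vectors $g+g'$ along its edges are then linearly independent. Hence, for a fixed independent tree with coloured edges, the values $h_i(g+g')$, with $i$ the colour of the edge, are independent and uniform.

**Lemma 8.** *For each $f\in S$ and $i_0\in[r]$,*
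$$\Pr[f\text{ is in the core and }W_H(f,i_0)\text{ is independent}]\le2\cdot2^{-M}.$$

*Proof.* Let $t<2M$ be the number of edges of the top. Call a tip *heavy* if some node of its crown has $D+1$ children of one colour, and *light* otherwise.

**At least half of the tips are light.** There are at most $(\lambda B)^t$ independent labellings of the top with root $f$. For each one, all edges are coarse collisions with probability $(Q/B)^t$. Condition on coarse tables for which this happens, and attach the crowns. Suppose that the resulting tree is independent and has at least $M/2$ light tips.

Call an edge *open* if its ends also agree in the last $\log Q$ bits of its table. Edges are open independently with probability $1/Q$. Declare the nodes of depth $H+\ell$ *alive*. Any other crown node is alive if it has an open edge to an alive child in each of its $r-1$ outgoing colours.

In the crown of a light tip, a node of depth $H+\ell-s$ is alive with probability at most $p_s$, where $p_0=1$ and
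$$p_{s+1}=\big(1-(1-p_s/Q)^D\big)^{r-1}\le(1-e^{-\lambda'p_s})^{r-1}\le\frac{\lambda'}{\lambda_r}p_s.$$
Here we used $1-p/Q\ge e^{-p/(Q-1)}$ for $p\in[0,1]$. Thus $p_\ell\le\eta$.

No child was discarded in the crown of a light tip. So, by induction from the bottom, each of its nodes with a label in the core is alive. If the labelling is the top of $W_H(f,i_0)$, it follows that all top edges are open and all light tips are alive. This case therefore has probability at most
$$(\lambda B)^t(Q/B)^tQ^{-t}\eta^{M/2}\le4^{-M}.$$

**At least half of the tips are heavy.** Put $J=\lceil M/2\rceil$. Consider trees formed from the top by attaching, at each of $J$ tips, a coloured path of length less than $\ell$ that ends in $m$ ordered children of one colour. Let $Z$ count the independent labellings of such trees, with root $f$, in which the top edges are collisions and the other edges are coarse collisions. Then
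$$\mathbb EZ\le2^M\lambda^{2M}\big(\ell(r\lambda Q)^\ell(\lambda Q)^m\big)^J.$$
An independent witness tree with $J$ heavy tips gives $Z\ge(D+2-m)^{mJ}$, since below each of these tips we may choose any ordered $m$-tuple from $D+1$ children. By Markov's inequality and (3), this case has probability at most $2^M\lambda^{2M}\eta^{M/2}=2^{-M}$. $\square$

### 3.4 The number of tables

An energy bound makes most small witness trees independent, so the core is small. A few further tables then remove it.

**Lemma 9.** *There are constants $C$ and $0<c\le1$ such that, if $E(S)\le(\lambda B)^3/K$ with $1\le K\le\lambda B$, the expected size of the core is at most $CBK^{-c}$.*

*Proof.* Suppose that $W_H(f,1)$ is not independent. Add its nodes in breadth-first order until independence first fails. We obtain an independent tree with $t\le C_1M$ nodes, and a new child of colour $i$ at some node $u$. The new label is the sum of the labels on an odd set $Z$ of earlier nodes. There are at most $(16r)^t$ choices for the shape of the tree, the colours, $u$ and $Z$. Fix one.

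If $|Z|\ge3$, then (1) shows that at most $(\lambda B)^{t-3}E(S)$ labellings have their sum over $Z$ in $S$. Each independent labelling has the required coarse collisions with probability at most $(Q/B)^{t-1}$. The expected number of occurrences is at most $(\lambda Q)^tE(S)/B^2$.

Suppose that $Z=\{u'\}$. By construction, $u'$ is neither $u$ nor a child of $u$ of colour $i$. So the path from $u$ to $u'$ uses a colour other than $i$. The sum of their labels is therefore outside the span of the edge vectors of colour $i$, and the new collision costs a further factor $Q/B$. The expected number of occurrences is at most $(\lambda Q)^t$.

Summing over all choices and using Lemma 8, we get
$$\mathbb E|\mathrm{core}|\le2\lambda B\,2^{-M}+C_2^M\big(1+E(S)/B^2\big)$$
for a constant $C_2>1$. Take the largest $H$ with $C_2^M\le\sqrt K$, so that $M=\Omega(\log K)$. If no such $H\ge1$ exists, then $K$ is bounded and the lemma is trivial. $\square$

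**Lemma 10.** *Let $B=2^b$ and $1/B\le\mu\le2^{-16}$. There are at most $\log\big(b/\log(1/\mu)\big)+3$ table sizes, with sum at most $2\mu^{1/8}B$, such that random tables of these sizes peel any fixed set of at most $\mu B$ frequencies with probability at least $1-\mu^{1/8}$.*

*Proof.* Put $z_0=\log(1/\mu)$, $t=\lceil\log(b/z_0)\rceil+2$ and $a_i=2^{-i}\mu^{1/8}$. For $1\le i\le t$, the size of table $i$ is $a_iB$ rounded up to a power of two. Since $a_tB\ge1$, the sum of the sizes is as claimed.

Let $\mu_0=\mu$ and $\mu_i=(\mu_{i-1}/a_i)^2$. Use the tables in turn, each time deleting all isolated frequencies. If at most $\mu_{i-1}B$ frequencies reach table $i$, the expected number left is at most $(\mu_{i-1}B)^2/(a_iB)=a_i\mu_iB$. So at most $\mu_iB$ are left, except with probability $a_i$. These failure probabilities sum to at most $\mu^{1/8}$.

The numbers $z_i=\log(1/\mu_i)$ satisfy $z_i=2z_{i-1}-z_0/4-2i$. Hence $z_i\ge2^i(3z_0/4-4)\ge2^{i-1}z_0$, and $\mu_tB<1$. $\square$

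**Proof of Theorem 2:** Take $r=3$, and take $\lambda=2$ for the first assertion. Let $B$ be as in the theorem, put $K=2^{\Delta^2/(77L)}\le k^{1/77}$, and let $K_0$ be a large constant.

Suppose that $K\ge K_0$, and put $\mu=K^{-c/3}$. Then $1/B\le\mu\le2^{-40}$ and $\Delta\ge\sqrt L$. By Lemmas 6 and 9 and Markov's inequality, the core of the first three tables has size at most $\mu B$, except with probability $\mu$. Condition on these tables and apply Lemma 10 to their core. It uses at most
$$\log(L^2/\Delta^2)+O(1)=2\rho+O(1)$$
tables of total size at most $2\mu^{1/8}B$. The overall failure probability is at most $\mu+\mu^{1/8}<1/10$. If $\Delta/\sqrt L\to\infty$, then $\mu\to0$, which gives the second assertion.

If $K<K_0$, then $\Delta=O(\sqrt L)$ and $2\rho\ge\log L-O(1)$. Apply Lemma 10 directly to $S$, with $\mu=2^{-40}$ and with $B$ replaced by $2^{40}k$ rounded up to a power of two. $\square$

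### 3.5 Peeling without extra tables

To prove Theorem 4 we must exclude every witness tree, including the dependent ones. Dependencies can occur among nearby frequencies. We show that, locally, they all come from translation by a single vector, and that some branch of the witness tree avoids them.

Take the least $H$ with $M\ge2\log B$. Put $N=1+rC_1M=O(\log B)$ and $T=H+\ell+1=O(\log\log B)$. Let $q\ge24$ be a constant to be fixed in Lemma 14, and put $N_0=q(T+1)$ and $\delta=1/100$.

Bonami's inequality [3] states that $\|F\|_t\le(t-1)^{d/2}\|F\|_2$ for $t\ge2$ and $F$ of degree at most $d$. Choose $\gamma$ small in terms of $q$. Then (1) gives, for $2\le t\le q$ and every $w$,
$$\#\{(f_1,\dots,f_t)\in S^t:f_1+\dots+f_t=w\}\le B^{t/2+\delta}. \tag{4}$$

Call two elements of $S$ *adjacent* if they share a coarse bucket. A *cluster* is a set of at most $N$ elements of $S$, all reachable from one root by paths of length at most $T$ within the set.

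For nonempty $X\subseteq S$, let $U(X)$ be the span of $X+X$, and put
$$\dim X=\dim U(X),\qquad\kappa(X)=\sum_{i=1}^r\dim\big(U(X)\cap\ker\bar h_i\big).$$
If $X$ is connected, then $\kappa(X)\ge\dim X$.

**Claim 11.** *Fix a nonempty $Y\subseteq S$ and $e\in\{0,1,2\}$. The probability that some $X$ with $Y\subseteq X\subseteq S$ and $|X|\le N_0$ has $\kappa(X)\ge\dim X+e$ is at most $B^{-\dim Y-e+o(1)}$, uniformly in $Y$. In particular, if $|Y|\le q$, then $Y$ lies in a cluster with probability at most $B^{-\dim Y+o(1)}$.*

*Proof.* The affine hull of $X$ is generated by $Y$ and $u=\dim X-\dim Y$ further elements, for which there are at most $(\lambda B)^u$ choices. There are at most $2^{rN_0^2}$ ways to choose $r$ subspaces of $U(X)$ with dimensions summing to $\dim X+e$. They lie in the respective kernels with probability $(Q/B)^{\dim Y+u+e}$. Sum over $u\le N_0$ and use $N_0^2=o(\log B)$. For the last assertion, join the elements of $Y$ to the root of the cluster by shortest paths. $\square$

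A *circuit* is a minimal affinely dependent set. It has sum zero, even size $t\ge4$ and dimension $t-2$. Every set of even size and sum zero is a disjoint union of circuits. A circuit of size four is a *plane*. It is a coset of a two-dimensional space, whose nonzero vectors are its *directions*.

For $v\ne0$, a *$v$-pair* is a set $\{f,f+v\}\subseteq S$. Put $\nu(v)=|S\cap(S+v)|$, and call $v$ *popular* if $\nu(v)\ge B^{4/5}$. By (4), $\sum_v\nu(v)^2\le B^{2+\delta}$. Hence there are at most $B^{2/5+\delta}$ popular vectors, and the sum of $\nu(v)^3$ over unpopular $v\ne0$ is at most $B^{14/5+\delta}$.

**Lemma 12.** *With probability at least $1-B^{-1/5+2\delta+o(1)}$, all of the following hold.*

- *(a) No popular vector lies in any $\ker\bar h_i$.*
- *(b) No cluster contains a circuit of size between $6$ and $q$, or two planes whose union has dimension $5$.*
- *(c) No cluster contains three $v$-pairs with $v$ unpopular.*
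- *(d) No cluster contains a $v$-pair and a $v'$-pair with $v\ne v'$ both popular.*
- *(e) Every nonempty $X\subseteq S$ with $|X|\le N_0$ has $\kappa(X)\le\dim X+1$. If it contains a plane, then $\kappa(X)\le\dim X$.*

*Proof.* Item (a) fails with probability at most $rQB^{-3/5+\delta}$. For the others we use Claim 11 and union bounds, omitting factors $B^{o(1)}$.

For (b), circuits of size $t\ge6$ contribute $B^{t/2+\delta-(t-2)}\le B^{-1+\delta}$. Pairs of planes contribute $B^{4+2\delta-5}$.

For (c), three distinct $v$-pairs span an affine space of dimension three. They contribute $B^{14/5+\delta-3}$.

For (d), fix $v$ and $v'$. The union of the two pairs has dimension three in $O(B^2)$ ways and dimension two in $O(B)$ ways. The total over $v,v'$ is $B^{4/5+2\delta-1}$.

For (e), take $Y$ to be a point with $e=2$, or a plane with $e=1$. These contribute $B^{1-2}$ and $B^{2+\delta-3}$. $\square$

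Let $\mathcal G$ be the event in Lemma 12. Call a circuit *long* if its size exceeds $q$.

**Claim 13.** *On $\mathcal G$, let $X$ be a cluster with no long circuit. There is a vector $v$ such that the image $\widetilde X$ of $X$ in $\mathbb F_2^n/\langle v\rangle$ is affinely independent, and either $v=0$ or $X$ contains a plane with direction $v$.*

*Proof.* By (b), all circuits in $X$ are planes. If there are none, take $v=0$.

Any two distinct planes in $X$ share a direction. Indeed, suppose that they do not. If they meet, they meet in one point, and their symmetric difference is a circuit of size six. If they are disjoint, their union has dimension five, since complementary planes in a four-dimensional affine space meet. Both cases contradict (b).

Two distinct planes with a common direction $v$ contain at least three $v$-pairs. So $v$ is popular by (c), and by (d) it is the same for every two planes of $X$. If $X$ has only one plane, let $v$ be any of its directions. In either case, every even subset of $X$ with sum zero is invariant under translation by $v$.

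If $\widetilde X$ were dependent, there would be a nonempty even set $Y\subseteq X$ with no $v$-pair and with sum $0$ or $v$. Then either $Y$, or its symmetric difference with a $v$-pair of $X$, is even and has sum zero. So $Y$ is invariant under translation by $v$, a contradiction. $\square$

**Lemma 14.** *If $q$ is large enough in terms of $r$ and $\lambda$, the probability that $\mathcal G$ holds and some cluster has a long circuit is at most $1/B$.*

*Proof.* Take a smallest such cluster, and delete an element $g$ farthest from its root. The remaining cluster $X$ has no long circuit. Let $v\in S+S$ be given by Claim 13.

The long circuit contains $g$. Its other elements are affinely independent, so they include at most one $v$-pair. Delete that pair if it is present. This leaves a set $Z\subseteq X$ of at least $q-2$ elements, distinct modulo $v$, whose sum is $g$ or $g+v$.

Extend $Z$ to a set of representatives of $X$ modulo $v$, of size $t\le N$. Since $X$ is connected, the representatives carry a spanning tree in which each edge $ff'$ has a colour $i$ and a bit $\epsilon$ with $\bar h_i(f+f'+\epsilon v)=0$. These $t-1$ vectors are linearly independent, because they are so modulo $v$. A fixed configuration of this kind therefore occurs with probability $(Q/B)^{t-1}$.

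There are at most $(\lambda B)^2$ choices of $v$, and at most $(16r)^t$ choices of shape, colours, bits and positions of $Z$. Fix all labels except $q-2$ of those in $Z$. These remaining labels and $g$ have one of two prescribed sums. By (4), there are at most $2(\lambda B)^{t-q+2}B^{(q-1)/2+\delta}$ labellings in all. The total probability is at most
$$2\lambda^2B^{5-q/2}\sum_{t\le N}(16r\lambda Q)^t\le B^{C_3-q/2}.$$
The constant $C_3$ does not depend on $q$, because $N$ does not. Take $q\ge2C_3+2$. $\square$

**Lemma 15.** *Suppose that $\mathcal G$ holds, no cluster has a long circuit, and $f_0$ is in the core. Then $W_H(\pi_i(f_0),i)$ is independent for some $i\in[r]$.*

*Proof.* The labels of these $r$ trees, together with $f_0$, form a cluster $X$. Let $v$ and $\widetilde X$ be as in Claim 13.

Form a bipartite graph $\Gamma$ with $\widetilde X$ on one side, by joining the image $\widetilde f$ of each $f\in X$ to its $r$ *cells* $\big(i,\ \bar h_i(f)+\langle\bar h_i(v)\rangle\big)$. This graph is connected, and every vertex is within distance $2T+1$ of $\widetilde f_0$. Let $\beta$ be its cycle rank. Let $\iota$ be the number of $i$ with $\bar h_i(v)=0$ if $v\ne0$, and put $\iota=0$ if $v=0$.

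**We first show that $\beta+\iota\le1$.** Suppose not. Take a breadth-first spanning tree of $\Gamma$ rooted at $\widetilde f_0$, and $\beta'=\min(\beta,2)$ edges outside it. Let $\Gamma'$ consist of these edges and the tree paths from the root to their ends. If $v\ne0$, also include the paths to the two vertices that form the image of a plane with direction $v$. Then $\Gamma'$ is connected and has cycle rank $\beta'$.

Let $t$ be the number of vertices of $\Gamma'$ in $\widetilde X$, and let $X'$ be their preimage in $X$. Then $|X'|\le24(T+1)\le N_0$ and $v\in U(X')$. Counting edges gives
$$\sum_{\text{cells }c\text{ of }\Gamma'}(\deg_{\Gamma'}c-1)=t-1+\beta'.$$
For each cell of colour $i$, take the differences between one of its neighbours and the others. Each difference lifts to a vector in $U(X')\cap\ker\bar h_i$. Cells of one colour have disjoint neighbourhoods, and $\widetilde X$ is affinely independent. So the lifts for one colour are linearly independent modulo $v$. For $\iota$ of the colours we may add $v$ itself. Hence
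$$\kappa(X')\ge t-1+\beta'+\iota\ge t+1.$$
If $v=0$, then $\dim X'=t-1$. Otherwise $\dim X'=t$ and $X'$ contains a plane. Both cases contradict (e).

**We now choose a branch.** Define a subgraph $\Gamma_0$ as follows.

- If $\beta=1$, it is the unique cycle of $\Gamma$.
- If $\beta=\iota=0$, it is the vertex $\widetilde f_0$.
- If $\iota=1$, say $\bar h_{i^*}(v)=0$, then $v$ is unpopular by (a), and $X$ has exactly two $v$-pairs by (c). Let $\Gamma_0$ be the path between their cells of colour $i^*$, possibly a single vertex.

In every case, $\Gamma_0$ has maximum degree at most two, and $\Gamma$ consists of $\Gamma_0$ with trees hanging from it. Orient these trees away from $\Gamma_0$. If a coarse bucket belongs to a cell outside $\Gamma_0$, then its elements in $X$ are distinct modulo $v$.

Since $r\ge3$, some cell of $\widetilde f_0$, say of colour $i$, is a child of $\widetilde f_0$. The image of $\pi_i(f_0)$ is then a child of that cell. Now descend through $W_H(\pi_i(f_0),i)$. Suppose that a node has label $g$, and that $\widetilde g$ is a child of its cell of the incoming colour. Then the other cells of $\widetilde g$ are its children and lie outside $\Gamma_0$. The children of the node in any one colour have distinct labels, different from $g$, in the coarse bucket of $g$. So they map to distinct children of the corresponding cell.

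By induction, the nodes of this witness tree map injectively into $\widetilde X$. Since $\widetilde X$ is affinely independent, the tree is independent. $\square$

**Proof of Theorem 4:** Choose $q$ by Lemma 14, and then $\gamma$ so that (4) holds. By Lemma 15, a nonempty core implies that $\mathcal G$ fails, or that some cluster has a long circuit, or that some $W_H(f,i)$ is independent. By Lemmas 12, 14 and 8, this has probability at most
$$B^{-0.18+o(1)}+B^{-1}+2r\lambda B\cdot2^{-M}\le B^{-1/6}$$
for large $B$. $\square$

## 4 Lower Bound

If $v_i$ is a nonzero vector in $\ker h_i$ for every $i$, then any coset of $\langle v_1,\dots,v_r\rangle$ contained in $S$ is a stopping set. Near $d=L/2$, so many of these cosets have low degree that a random support in slightly more than $L$ coordinates contains one.

**Proof of Theorem 3:** Put $R=2^r$, $t=L/(12R)$ and $n_0=\lceil L+t\rceil\le n$. The assumption $r\le\rho-2$ gives
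$$R\le\sqrt L/4,\qquad t\ge\sqrt L/3\ge R,\qquad\Delta\le3t.$$
Identify $\mathbb F_2^{n_0}$ with the first $n_0$ coordinates of $\mathbb F_2^n$. Form $S$ by keeping each of its vectors of weight at most $d$ independently with probability $\alpha=2^{-t-2}$. Then $\mathbb E|S|\le k/2$, so $|S|\le k$ with probability at least $1/2$.

Fix any tables $h_1,\dots,h_r$ of the allowed size, which is $k2^{t/2}$. Their kernels in $\mathbb F_2^{n_0}$ have size at least $2^{t/2}$, which is at least $4r$ for large $k$. A uniformly random nonzero vector of such a kernel vanishes in a given coordinate with probability at least $\frac12(1-\frac1{2r})$. By averaging, we can choose nonzero kernel vectors $v_1,\dots,v_r$ that all vanish on a set $Z$ of $z=\lceil n_0/(2R)\rceil$ coordinates. Note that $6t\le z\le n_0/4+1$. Put $V=\langle v_1,\dots,v_r\rangle$.

Partition the coordinates outside $Z$ into at most $R$ classes, according to the values of $v_1,\dots,v_r$. Consider the vectors $f$ that vanish on $Z$ and have exactly $\lfloor|P|/2\rfloor$ ones in each class $P$. Every $v\in V$ is constant on each class, so
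$$2|f+v|\le n_0-z+R\le L-3t\le L-\Delta\le2d.$$
Thus the entire coset $f+V$ has weight at most $d$. The number of distinct such cosets is at least
$$\frac{2^{n_0-z}}{R\,(n_0+1)^R}\ge k^{3/4-o(1)}\ge k^{2/3}.$$

Each of them lies in $S$ with probability at least $\alpha^R=k^{-1/12}4^{-R}\ge k^{-1/6}$. These events are independent, because distinct cosets are disjoint. So the tables peel $S$ with probability at most $e^{-\sqrt k}$.

Conditioning on $|S|\le k$ at most doubles this probability. The resulting distribution on $\mathcal S(n,k,d)$ does not depend on the tables. Averaging over any distribution of tables therefore yields a fixed support as claimed. $\square$
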